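# An Inertial Viscosity Algorithm without a Safeguard for Convex Bilevel Problems: Acceleration and a Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial viscosity algorithms usually truncate the momentum until it is negligible beside the viscosity term. We remove this safeguard for forward–backward steps in a real Hilbert space. Let the inertial parameter be $1-a/n+o(1/n)$ with $a>3$, let the viscosity weight be asymptotic to $c/n^2$ with $c>0$, and let the viscosity mapping be any $k$-contraction. We prove strong convergence to the viscosity solution, with inner objective error $o(1/n^2)$, whenever $c(1-\sqrt{1-k^2})<B(a)$. Here $B(a)=4(a-3)$ for $a\le5$ and $B(a)=(a-1)^2/2$ for $a\ge5$. For $a\ge5$, the reverse strict inequality permits divergence. For $3<a<5$, $B(a)$ is the best constant independent of $k$. With the original FISTA parameter and weights $c/n^2$, strong convergence can fail in infinite dimensions for every $c>0$ and $k\in(0,1)$. For bilevel problems with a smooth, strongly convex outer function and $a>3$, every $c>0$ is admissible.

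**Keywords:** convex bilevel optimization; forward–backward algorithm; viscosity approximation; Nesterov acceleration

**MSC:** 47H09; 90C25; 65K10

## 1. Introduction

Hierarchical models arise in planning, transportation and machine learning when a primary objective has many minimizers and a second criterion must choose among them [1,2]. In a real Hilbert space $H$, the convex bilevel problem is

$$\min_{x\in\Gamma}\omega(x),\tag{1}$$

where $\omega$ is strongly convex with Lipschitz gradient, and $\Gamma\ne\varnothing$ is the solution set of

$$\min_{x\in H}\{F(x):=f(x)+g(x)\}.\tag{2}$$

Here $f$ is convex with $L_f$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous.

The points of $\Gamma$ are the fixed points of the forward–backward operator $T=\operatorname{prox}_{\rho g}(I-\rho\nabla f)$. Beck and Teboulle [3] combined $T$ with the inertial parameter

$$\theta_n^{\rm F}=\frac{p_n-1}{p_{n+1}},\qquad p_1=1,\quad p_{n+1}=\frac{1+\sqrt{1+4p_n^2}}2,\tag{3}$$

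and obtained the rate $O(1/n^2)$ of FISTA. The choice $\theta_n=(n-1)/(n+a-1)$ with $a>3$ gives weak convergence [4] and the rate $o(1/n^2)$ [5].

The viscosity method [6,7] uses a contraction $S$ to select the point $p=P_\Gamma S(p)$, which solves

$$p\in\Gamma,\qquad\langle p-Sp,\,x-p\rangle\ge0\quad(x\in\Gamma).\tag{4}$$

In 2017, Sabach and Shtern [8] applied it to (1), taking for $S$ a gradient step on $\omega$. Shehu et al. [9] added inertia. In 2023, Janngam et al. [1] studied

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)y_n+\alpha_nS(y_n),\\ w_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\ x_{n+1}=(1-\gamma_n)w_n+\gamma_nT_nw_n,\end{cases}\qquad\theta_n=\min\Big\{\theta_n^{\rm F},\frac{\alpha_n\tau_n}{\|x_n-x_{n-1}\|}\Big\},\tag{5}$$

for nonexpansive mappings $T_n$ with a common fixed point and a demiclosedness property. They proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\tau_n\to0$ and $\beta_n$ stays away from $0$ and $1$. The minimum in (5) is the *safeguard*. It makes the inertial displacement $o(\alpha_n)$, so the proof treats inertia as an error and gives no rate.

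Untruncated momentum has been studied when the selection term is a gradient. Attouch et al. [10] and Attouch and László [11] considered Tikhonov regularization of inertial dynamics; see also [12,13]. Merchav et al. [14] and Boţ et al. [15] treated convex outer functions. They obtained convergence of the iterates under growth conditions or the Attouch–Czarnecki condition.

The closest result is due to Shehu [16], in 2026. For a *constant* anchor, $a>3$ and weights $c/n^2$, he proved strong convergence and the rate $o(1/n^2)$ for every $c>0$, with no geometric assumption. A general contraction is not a gradient, and such terms can destabilize an inertial system. For autonomous differential equations, this is known from Attouch and Maingé [17].

In this paper, we determine how much viscosity the untruncated method tolerates. Put

$$\ell(k)=1-\sqrt{1-k^2},\qquad B(a)=\begin{cases}4(a-3),&3<a\le5,\\ (a-1)^2/2,&a\ge5.\end{cases}\tag{6}$$

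Suppose that $n(1-\theta_n)\to a>3$ and $n^2\alpha_n\to c>0$. Theorem 1 gives strong convergence and the rate $o(1/n^2)$ for every $k$-contraction, provided that $c\,\ell(k)<B(a)$. It covers one or two unrelaxed forward–backward steps, and also the relaxed steps of (5) when $g=0$. Arbitrary nonexpansive mappings cannot be allowed (Remark 2).

Theorem 3 shows that this bound is sharp for each $k$ when $a\ge5$, apart from the case of equality. When $3<a<5$, the constant $B(a)$ cannot be increased uniformly in $k$. With the FISTA parameter (3) and $\alpha_n=c/n^2$, no $c>0$ guarantees strong convergence for all $k$-contractions, however small $k>0$ is.

Section 2 contains the preliminaries. Section 3 presents the algorithms and their convergence, and Section 4 gives the counterexamples. Section 5 treats a classification model, and Section 6 concludes.

## 2. Preliminaries

A mapping is a *$k$-contraction* if it is $k$-Lipschitz with $0\le k<1$. Let $F$ be proper, convex and lower semicontinuous, and write $F^*=\inf F$. We use the following standard facts [18].

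- We have $x=\operatorname{prox}_Fz$ if and only if $z-x\in\partial F(x)$.
- The Moreau envelope $F_1(z)=\min_x\{F(x)+\frac12\|x-z\|^2\}$ is convex and has the same minimizers as $F$. Its gradient $I-\operatorname{prox}_F$ is $1$-Lipschitz.
- A variational inequality for a strongly monotone Lipschitz operator on a nonempty closed convex set has exactly one solution.

**Definition 1.** A mapping $U:H\to\operatorname{dom}F$ satisfies the *proximal inequality with step $s>0$* if

$$2s\,(F(Uz)-F(x))\le\|z-x\|^2-\|Uz-x\|^2\qquad(x,z\in H).\tag{P}$$

**Lemma 1.** *Let $F=f+g$ be as in (2), let $0<\rho\le1/L_f$, and put $T=\operatorname{prox}_{\rho g}(I-\rho\nabla f)$ and $T_\beta=(1-\beta)I+\beta T$.*

1. *For all $x,z\in H$,*
$$2\rho(F(Tz)-F(x))\le\|z-x\|^2-\|Tz-x\|^2-(1-\rho L_f)\|Tz-z\|^2.$$
2. *Let $\beta,\gamma\in[0,1]$ with $\beta+\gamma>0$. If $\beta,\gamma\in\{0,1\}$, or if $g=0$, then $T_\gamma T_\beta$ satisfies (P) with step $(\beta+\gamma)\rho$.*

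**Proof.** Part 1 is the basic estimate of [3]. It is the sum of the descent lemma, the gradient inequality for $f$ at $z$, and the subgradient inequality for $g$ at $Tz$.

For part 2, suppose that $U_1,U_2$ satisfy (P) with steps $s_1,s_2$. Taking $x=z$ in (P) shows that $F(U_2U_1z)\le F(U_1z)$. Adding the two proximal inequalities therefore gives (P) for $U_2U_1$ with step $s_1+s_2$. Finally, $T_\beta=I-\beta\rho\nabla f$ when $g=0$. ∎

**Lemma 2.** *Let real sequences satisfy $E_{n+1}\le(1-\nu_n)E_n+\nu_nt_n$ for large $n$, where $0<\nu_n\le1$ and $\sum\nu_n=\infty$. Then $\limsup E_n\le\limsup t_n$.*

**Proof.** If $t_n\le t$ for large $n$, then eventually $(E_{n+1}-t)^+\le(1-\nu_n)(E_n-t)^+$. Hence $(E_n-t)^+\to0$. ∎

## 3. Proposed Method

We make the following assumptions.

- $F$ is proper, convex and lower semicontinuous, and $\Gamma=\operatorname{argmin}F\ne\varnothing$.
- $U_n$ satisfies (P) with step $s_n$, where $\{s_n\}$ is nonincreasing and $\inf s_n>0$.
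- $A=\nabla h-S$, where $S:H\to H$ is a $k$-contraction and $h$ is $1$-strongly convex with Lipschitz gradient.

Since $A$ is $(1-k)$-strongly monotone, there is a unique $p\in\Gamma$ such that $\langle Ap,x-p\rangle\ge0$ for all $x\in\Gamma$. For $h=\frac12\|\cdot\|^2$, this is problem (4), and the second line below is the viscosity step of (5).

> **Algorithm 1** (Inertial viscosity algorithm without a safeguard).
>
> **Initialization:** Choose real sequences $\{\theta_n\}$, $\{\alpha_n\}$ and points $x_0,x_1\in H$.
>
> **Iterative steps:** For $n\ge1$, compute
> $$y_n=x_n+\theta_n(x_n-x_{n-1}),$$
> $$z_n=y_n-\alpha_nAy_n,$$
> $$x_{n+1}=U_nz_n.$$

**Theorem 1.** *In addition to the assumptions above, suppose that*

- (D1) $a_n:=n(1-\theta_n)\to a\in(3,\infty)$;
- (D2) $c_n:=n^2\alpha_n\to c\in(0,\infty)$;
- (D3) $c\,\ell(k)<B(a)$.

*Then the sequence generated by Algorithm 1 converges strongly to $p$, and*

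$$F(x_n)-F^*=o(n^{-2}),\qquad\|x_n-x_{n-1}\|=o(n^{-1}).$$

Since $\ell(k)<1$, any $c\le B(a)$ works for all contractions, without knowledge of $k$.

The proof starts from the usual Nesterov energy with a free parameter $\lambda$ [19,20], which is also used in [15,16]. We add a correction that absorbs the contraction.

**Proof.** *Step 1: constants.* We have $B(a)=\sup_{2<\lambda<a-1}2\lambda(a-1-\lambda)$. By (D3), we can choose $\lambda>2$ with $b:=a-1-\lambda>0$, and then $\eta>0$, such that

$$c\,\ell(k)<\lambda\eta<\min\{c,\,2\lambda b\}.$$

Thus $\lambda\eta$ lies strictly between the roots $c(1\pm\sqrt{1-k^2})$ of $t^2-2ct+c^2k^2$. It follows that

$$\delta:=\min\{\lambda-2,\ \ 2b-\eta,\ \ 2c\lambda-\lambda^2\eta-c^2k^2/\eta\}>0.$$

After a translation, $p=0$. Put $u=-A(0)$, $S_0=S-S(0)$ and $h_0(x)=h(x)-h(0)-\langle\nabla h(0),x\rangle$. Then

$$Ax=\nabla h_0(x)-S_0x-u,\qquad\|S_0x\|\le k\|x\|,\qquad\langle\nabla h_0(x),x\rangle\ge\|x\|^2,$$

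and $\langle u,x\rangle\le0$ for $x\in\Gamma$. For $n\ge2$, write $m=n-1$ and define

$$v_n=m(x_n-x_{n-1}),\qquad w_n=\lambda x_{n-1}+v_n,\qquad G_n=2s_{n-1}m^2(F(x_n)-F^*),$$

$$N_n=G_n+\|v_n\|^2+\|x_{n-1}\|^2.$$

The symbol $\mathcal R_n$ denotes any quantity with $|\mathcal R_n|\le\varepsilon_n(1+N_n)/m$ for some $\varepsilon_n\to0$.

*Step 2: one iteration.* For $n>\lambda$, apply (P) with $z=z_n$ and $x=(1-\lambda/n)x_n$. Use convexity, $F(0)=F^*$ and $s_n\le s_{n-1}$, and multiply by $n^2$. This gives

$$G_{n+1}+\|w_{n+1}\|^2\le\frac{n(n-\lambda)}{m^2}G_n+\|nz_n-(n-\lambda)x_n\|^2.$$

Here $n(n-\lambda)\le m^2-(\lambda-2)m$, and

$$nz_n-(n-\lambda)x_n=w_n-\frac1m\big[(a_n-1-\lambda)v_n+nm\alpha_nAy_n\big].$$

The operator $A$ is Lipschitz, and $y_n=x_{n-1}+(1+\theta_n)v_n/m$. By (D1) and (D2), the bracket differs from $bv_n+cAx_{n-1}$ by a vector of norm at most $o(1)(1+\sqrt{N_n})$. Therefore

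$$G_{n+1}+\|w_{n+1}\|^2\le G_n+\|w_n\|^2-\frac1m\big[(\lambda-2)G_n+2\langle w_n,bv_n+cAx_{n-1}\rangle\big]+\mathcal R_n.\tag{7}$$

*Step 3: the corrected energy.* Define

$$\psi(x)=\lambda(b-\eta)\|x\|^2+2c\,h_0(x).$$

Its gradient is Lipschitz. Since $h_0\ge\frac12\|\cdot\|^2$ and $\lambda\eta<c$, we have $\lambda b\|x\|^2\le\psi(x)\le C\|x\|^2$ for a constant $C$.

For $w=\lambda x+v$, Young's inequality gives

$$2c\langle S_0x,w\rangle\le\eta\|w\|^2+\frac{c^2k^2}{\eta}\|x\|^2.$$

Expanding $\|w\|^2$, we obtain

$$\begin{aligned}2\langle w,bv+cAx\rangle\ge{}&(2b-\eta)\|v\|^2+\Big(2c\lambda-\lambda^2\eta-\frac{c^2k^2}\eta\Big)\|x\|^2\\&+\langle\nabla\psi(x)-2cu,\,v\rangle-2c\lambda\langle u,x\rangle.\end{aligned}\tag{8}$$

Set

$$M_n=G_n+\|w_n\|^2+\psi(x_{n-1}),\qquad E_n=M_n-2c\langle u,x_{n-1}\rangle.$$

There is $K\ge1$ such that $N_n/K\le M_n\le KN_n$. Moreover,

$$\psi(x_n)-\psi(x_{n-1})-2c\langle u,x_n-x_{n-1}\rangle=\frac1m\langle\nabla\psi(x_{n-1})-2cu,\,v_n\rangle+\mathcal R_n.$$

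Adding this identity to (7) and using (8), we find that for large $n$,

$$E_{n+1}-E_n\le\frac1m\Big[-\frac\delta2N_n+2c\lambda\langle u,x_{n-1}\rangle+o(1)\Big].$$

Put $\nu=\min\{1,\delta/(4K)\}$. Then $\frac\delta2N_n\ge\nu M_n+\frac\delta4\|x_{n-1}\|^2$, so

$$E_{n+1}\le\Big(1-\frac\nu m\Big)E_n+\frac1m\Big[2c(\lambda-\nu)\langle u,x_{n-1}\rangle-\frac\delta4\|x_{n-1}\|^2+o(1)\Big].\tag{9}$$

*Step 4: convergence.* The bracket in (9) is bounded above, so $E_n$ is bounded above by Lemma 2. Since $E_n\ge N_n/K-2c\|u\|\sqrt{N_n}$, the sequence $\{N_n\}$ is bounded.

Hence $\{x_n\}$ is bounded and $F(x_n)\to F^*$. Every weak cluster point of $\{x_n\}$ therefore belongs to $\Gamma$, and

$$\limsup_{n\to\infty}\langle u,x_n\rangle\le0.$$

As $\lambda>\nu$, a second application of Lemma 2 to (9) gives $\limsup E_n\le0$. Thus $M_n=E_n+2c\langle u,x_{n-1}\rangle\to0$, and so $N_n\to0$. This proves all three assertions. ∎

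**Remark 1.** The gradient of $f$ may also be evaluated at $y_n$. Let $\rho<1/L_f$, $e_n=-\alpha_nAy_n$, and

$$x_{n+1}=\operatorname{prox}_{\rho g}(y_n-\rho\nabla f(y_n)+e_n).$$

Apply Lemma 1(1) to $F-\langle e_n,\cdot\rangle/\rho$ at $y_n$, and use Young's inequality on $2\langle e_n,x_{n+1}-y_n\rangle$. This gives (P) at $z_n$, with step $\rho$ and the additional term $\|e_n\|^2/(1-\rho L_f)$. After multiplication by $n^2$, that term is an $\mathcal R_n$. Theorem 1 therefore holds for this variant too. For $h=\frac12\|\cdot\|^2$ and constant $S$, it recovers [16, Theorem 1.1].

**Remark 2.** Nonexpansiveness cannot replace (P). In (5), take $H=\mathbb R$, $T_n=-I$, $S=0$, $\beta_n=0.9$, $\gamma_n=0.1$ and $x_0=x_1=1$. Let $0<\alpha_n<1$ with $\alpha_n\to0$, and use any untruncated $\theta_n\ge0$ with $\theta_n\to1$. The signs of $x_1,x_2,\dots$ alternate, and

$$|x_{n+1}|\ge0.64(1-\alpha_n)(1+\theta_n)|x_n|\qquad(n\ge2).$$

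Hence $|x_n|\to\infty$.

We now return to problems (1) and (2).

> **Algorithm 2** (Inertial bilevel algorithm without a safeguard).
>
> **Initialization:** Choose $\rho,\beta,\gamma$ as in Lemma 1(2), sequences $\{\theta_n\}$, $\{\alpha_n\}$, and $x_0,x_1\in H$.
>
> **Iterative steps:** For $n\ge1$, compute
> $$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=y_n-\alpha_n\nabla\omega(y_n),\qquad x_{n+1}=T_\gamma T_\beta z_n.$$

**Theorem 2.** *Assume (D1) and (D2).*

1. *Algorithm 2 converges strongly to the solution of (1), with the rates of Theorem 1. No upper bound on $c$ is needed.*
2. *Replace $\nabla\omega$ by any $\sigma$-strongly monotone, $L$-Lipschitz operator $A$. If $c(L^2-\sigma^2)<2\sigma B(a)$, the iterates converge strongly, with the same rates, to the point $p\in\Gamma$ satisfying $\langle Ap,x-p\rangle\ge0$ for all $x\in\Gamma$.*

**Proof.** For part 1, let $\sigma$ be the strong convexity constant of $\omega$. Apply Theorem 1 with $h=\omega/\sigma$, $S=0$ and weights $\sigma\alpha_n$. Condition (D3) holds because $\ell(0)=0$.

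For part 2, put $\tau=2\sigma/(\sigma^2+L^2)$. Then $S=I-\tau A$ is a $k$-contraction with

$$k^2=1-2\tau\sigma+\tau^2L^2=1-\tau^2\sigma^2.$$

Apply Theorem 1 with $h=\frac12\|\cdot\|^2$ and weights $\alpha_n/\tau$, noting that $\ell(k)/\tau=(L^2-\sigma^2)/(2\sigma)$. ∎

## 4. Sharpness of the Parameter Conditions

Throughout this section, $h=\frac12\|\cdot\|^2$, $\alpha_n>0$ for all $n$, $\theta_n>0$ for $n\ge2$, and $a_n\to a\in(1,\infty)$.

We say that the parameters *fail for $k$* if Algorithm 1 does not converge strongly for some choice of the following data:

- a Hilbert space and a $k$-contraction $S$;
- $U_n=I-\nabla f$, where $f$ is convex, has a minimizer, and has a $1$-Lipschitz gradient;
- initial points $x_0=x_1$.

We call the parameters *regular* if $c_n\to c\in(0,\infty)$ and

$$n(a_{n+1}-a_n)\to0,\qquad n(c_{n+1}-c_n)\to0.$$

The pair $\theta_n=(n-1)/(n+a-1)$, $\alpha_n=c/n^2$ is regular. So is the pair $\theta_n^{\rm F}$, $\alpha_n=c/n^2$, with $a=3$. Indeed,

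$$d_n:=p_{n+1}-p_n=\tfrac12+\tfrac1{8p_n}+O(p_n^{-3}),$$

so $p_n\sim n/2$ and $d_{n+1}-d_n=O(n^{-2})$. Consequently, $a_n=n(1+d_n)/p_{n+1}\to3$, and

$$\log(a_{n+1}/a_n)=\frac1n-\frac{d_{n+1}}{p_{n+1}}+O(n^{-2})=o(1/n).$$

**Theorem 3.**

1. *Let $0<k<1$ and $n^q\alpha_n\to c\in(0,\infty)$. Suppose that $0<q<2$, or that $q=2$ and $c\,\ell(k)>(a-1)^2/2$. Then the parameters fail for $k$, with an unbounded sequence in $\mathbb R^3$.*
2. *If $1<a\le3$, all regular parameters fail for every $k\in(0,1)$.*
3. *If $3<a<5$ and $B'>B(a)$, there are $c>0$ and $k\in(0,1)$ with $c\,\ell(k)<B'$ such that all regular parameters with limits $a$ and $c$ fail for $k$.*

The next lemma allows us to construct the examples for large $n$ only. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product.

**Lemma 3.** *Let $F$ be a continuous convex function with a minimizer on a complex Hilbert space $H$. Let $\mu\in\mathbb C\setminus\mathbb R$ with $|\mu|<k<1$, and let $N\ge2$. Suppose that $\{x_n\}_{n\ge N-1}$ does not converge strongly and satisfies*

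$$x_{n+1}=\operatorname{prox}_F\big((1-\alpha_n+\alpha_n\mu)y_n\big),\qquad y_n=x_n+\theta_n(x_n-x_{n-1}),\tag{10}$$

*for $n\ge N$. Then the parameters fail for $k$, through a sequence in $H\times\mathbb R$ that eventually equals $(x_n,0)$.*

**Proof.** For $n=N-1,\dots,2$, choose $z_n\in x_{n+1}+\partial F(x_{n+1})$ and set

$$y_n=\frac{z_n}{1-\alpha_n+\alpha_n\mu},\qquad x_{n-1}=x_n-\frac{y_n-x_n}{\theta_n}.$$

Then (10) holds for all $n\ge2$. Choose $z_1\in x_2+\partial F(x_2)$ and put $e=(z_1-(1-\alpha_1+\alpha_1\mu)x_1)/\alpha_1$. Take $M>0$ with $|\mu|+\|e\|/M\le k$, and define

$$f(x,r)=F_1(x)+\tfrac12r^2,\qquad S(x,r)=(\mu x+r^+e/M,\ 0).$$

The mapping $S$ is a $k$-contraction, and $(I-\nabla f)(x,r)=(\operatorname{prox}_Fx,0)$.

Take both initial points equal to $(x_1,M)$. The next iterate is $(x_2,0)$. All later extrapolated points have last coordinate at most $0$, so the iteration follows (10). ∎

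**Proof of Theorem 3(1).** Put $b=a-1$ if $q=2$, and $b=0$ otherwise. Choose $\kappa\in(0,k)$ such that $l=\ell(\kappa)$ satisfies $2cl>b^2$. Let

$$\mu=l+i\sqrt{2l(1-l)},\qquad\zeta=c(1-\mu).$$

Then $|\mu|=\kappa$, $\operatorname{Re}\zeta>0$ and $(\operatorname{Im}\zeta)^2>b^2\operatorname{Re}\zeta$. The last inequality is equivalent to $\operatorname{Re}\sqrt{b^2/4-\zeta}>b/2$. Hence the roots $r_\pm$ of $r^2+br+\zeta$ satisfy $\operatorname{Re}r_-<0<\operatorname{Re}r_+$.

Consider (10) with $H=\mathbb C$ and $F=0$. Put $\epsilon_n=n^{-q/2}$ and $r_n=(x_n-x_{n-1})/(\epsilon_nx_n)$. Uniformly for bounded $r_n$,

$$x_{n+1}/x_n=1+\theta_n\epsilon_nr_n-\zeta\epsilon_n^2+o(\epsilon_n^2).$$

We also have $\epsilon_{n+1}r_{n+1}=1-x_n/x_{n+1}$ and $\theta_n\epsilon_n/\epsilon_{n+1}=1-b\epsilon_n+o(\epsilon_n)$. Therefore

$$r_{n+1}=r_n-\epsilon_n(r_n-r_+)(r_n-r_-)+o(\epsilon_n).$$

Let $\varrho=\frac12\operatorname{Re}r_+$. If $|r_n-r_+|\le\varrho$ and $n$ is large, then

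$$|r_{n+1}-r_+|\le(1-\varrho\epsilon_n/2)\varrho+o(\epsilon_n)\le\varrho,\qquad|x_{n+1}/x_n|\ge1+\varrho\epsilon_n/2.$$

Start at a large $N$ with $x_N=1$ and $r_N=r_+$. Since $\sum\epsilon_n=\infty$, we obtain $|x_n|\to\infty$. Lemma 3 completes the proof. ∎

For the remaining parts, we prescribe a weakly null trajectory on the unit sphere and then construct a convex function that generates it. Recovering a convex function from values and subgradients is a standard device [21]. Failure of strong convergence for FISTA without viscosity is shown in [22].

**Proof of Theorem 3(2) and (3).** *Step 1: constants.* Let $Y$ be a random variable with mean $1$ and a smooth density supported in $[1-d,1+d]$, where $0<d<1$. Put $m_2=\mathbb EY^2\in[1,1+d^2]$. For a large number $\Omega$ and $\kappa>0$, define $\xi=\Omega Y$ and

$$Q=Q_1+iQ_2,\qquad Q_1=\xi^2-c,\qquad Q_2=c\kappa-(a-1)\xi,$$

$$\Phi=-\tfrac12\mathbb E[\xi Q_2]=\tfrac12\big((a-1)m_2\Omega^2-c\kappa\Omega\big),$$

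$$\Delta=\mathbb EQ_1-\Phi=\tfrac12c\kappa\Omega-c-\tfrac12(a-3)m_2\Omega^2.$$

In part (2), $c$ is given, and we take $\kappa=k/2$ and $d=1/2$.

In part (3), choose $\chi$ with

$$\frac{a-3}2<\chi<\min\Big\{\frac{a-1}4,\frac{B'}8\Big\},$$

which is possible because $a<5$ and $B'>4(a-3)$. Choose $d$ so small that $(1-d)^2>\chi>(a-3)(1+d^2)/2$. Put $c=\chi\Omega^2$ and $\kappa=4/\Omega$. Then

$$\Phi=\tfrac12\big((a-1)m_2-4\chi\big)\Omega^2,\qquad\Delta=\big(\chi-\tfrac12(a-3)m_2\big)\Omega^2.$$

Also, $c\,\ell(\kappa)\to8\chi<B'$ as $\Omega\to\infty$. For large $\Omega$, we can thus choose $k\in(\kappa,1)$ with $c\,\ell(k)<B'$.

In both cases, for all large $\Omega$,

$$Q_1\ge\delta\Omega^2,\qquad|Q_2|\le C\Omega,\qquad0<\Phi\le C\Omega^2,\qquad\Delta\ge\delta\Omega.\tag{11}$$

In Steps 1 and 2, the positive constants $\delta,C$ are independent of $\Omega$ and may change from line to line.

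*Step 2: a scalar inequality.* Set $R(\tau)=\operatorname{Re}\mathbb E[Qe^{-i\xi\tau}]$ and

$$\begin{aligned}D(\tau)&=\Phi(e^{-2\tau}-1)+R(0)-R(\tau)\\&=\mathbb E[Q_1(1-\cos\xi\tau)]+\big\{\Phi(e^{-2\tau}-1)-\mathbb E[Q_2\sin\xi\tau]\big\}.\end{aligned}$$

The function $t\mapsto1-\mathbb E\cos(Yt)$ is positive for $t\ne0$, is asymptotic to $m_2t^2/2$ at $0$, and tends to $1$ at infinity. Hence

$$\mathbb E[Q_1(1-\cos\xi\tau)]\ge\delta\Omega^2\min\{1,\Omega^2\tau^2\}.\tag{12}$$

The polynomial $Q/\Omega^2$ in $Y$ has bounded coefficients. Two integrations by parts against the density of $Y$ therefore give $|R(\tau)|\le C/\tau^2$. By (11), there is $\tau_0=C\Omega^{-1/2}$ such that $|R(\tau)|\le\Delta/2$ for $\tau\ge\tau_0$. We distinguish three ranges.

- If $|\tau|\le1/\Omega$, use $\Phi(e^{-2\tau}-1)\ge-2\Phi\tau=\tau\mathbb E[\xi Q_2]$. The braces are at least $\mathbb E[Q_2(\xi\tau-\sin\xi\tau)]\ge-C\Omega^3\tau^2$.
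- If $|\tau|\ge1/\Omega$ and $\tau\le\tau_0$, the braces are at least $-2\Phi\tau_0-C\Omega\ge-C\Omega^{3/2}$.
- If $\tau\ge\tau_0$, then $D(\tau)\ge\Delta-|R(\tau)|\ge\Delta/2$.

For large $\Omega$, (12) dominates the negative terms in the first two ranges. Fix such an $\Omega$. Since also $e^{2\tau}D(\tau)\to\Phi>0$ as $\tau\to-\infty$, there is $\delta_1>0$ such that

$$D(\tau)\ge\delta_1W(\tau),\qquad W(\tau):=\min\{1,\tau^2\}(1+e^{-2\tau})\qquad(\tau\in\mathbb R).\tag{13}$$

From now on, constants may depend on $\Omega$.

*Step 3: the trajectory.* Let $H$ be the complex $L^2$ space of the distribution of $\xi$. Define

$$X(t)=e^{it\xi},\qquad x_n=X(\log n),\qquad\mu=i\kappa.$$

Then $\|x_n\|=1$, and $x_n\rightharpoonup0$ by the Riemann–Lebesgue lemma. Thus $\{x_n\}$ does not converge strongly.

Define $y_n$ as in (10), and put $z_n=(1-\alpha_n+\alpha_n\mu)y_n$. With $r=1/n$, direct substitution gives

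$$z_n-x_{n+1}=(n+1)^{-2}Q^{(n+1)}x_{n+1},$$

where

$$\begin{aligned}Q^{(n+1)}=(1+r)^{2-i\xi}\Big[&\frac{2-(1-r)^{i\xi}-(1+r)^{i\xi}}{r^2}-a_n\frac{1-(1-r)^{i\xi}}r\\&-c_n(1-i\kappa)\Big(1+(1-a_nr)\big(1-(1-r)^{i\xi}\big)\Big)\Big].\end{aligned}$$

This expression extends to a smooth function of $(\xi,r,a_n,c_n)$ near $r=0$. Its value at $(\xi,0,a,c)$ is $Q$. Since $\xi$ is bounded, regularity implies

$$\|Q^{(n)}-Q\|_\infty\to0,\qquad n\|Q^{(n+1)}-Q^{(n)}\|_\infty\to0.$$

Let $\widetilde Q(t)$ interpolate the values $\widetilde Q(\log n)=Q^{(n)}$ linearly in $t$. Given $\varepsilon>0$, we can choose $N$ so that $\widetilde Q-Q$ and its derivative have supremum norm at most $\varepsilon$ on $[t_0,\infty)$, where $t_0=\log N$.

*Step 4: the convex function.* For $t\ge t_0$, define

$$J(t)=e^{-2t}\widetilde Q(t)X(t),\qquad\phi(t)=-\int_t^\infty\langle J(r),X'(r)\rangle\,dr.$$

For $t,\,t+\tau\ge t_0$, consider

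$$\begin{aligned}\mathcal D(t,\tau)&=\phi(t+\tau)-\phi(t)-\langle J(t),X(t+\tau)-X(t)\rangle\\&=\int_t^{t+\tau}\langle J(r)-J(t),X'(r)\rangle\,dr.\end{aligned}$$

These quantities depend linearly on $\widetilde Q$. If $\widetilde Q$ is replaced by $Q$, then

$$\phi(t)=\Phi e^{-2t},\qquad\phi(t)-\langle J(t),X(t)\rangle=-\Delta e^{-2t},\qquad\mathcal D(t,\tau)=e^{-2t}D(\tau).$$

The contribution of $\widetilde Q-Q$ to $J(t)$ and to $J'(t)$ has norm at most $C\varepsilon e^{-2t}$. It changes the first two quantities by at most $C\varepsilon e^{-2t}$, and $\mathcal D(t,\tau)$ by at most $C\varepsilon e^{-2t}W(\tau)$. For the last bound, use the integral formula when $|\tau|\le1$. When $|\tau|>1$, use the first formula and $\|X\|=1$.

By (11) and (13), a sufficiently small $\varepsilon$ therefore gives

$$\phi(t)>0,\qquad\phi(t)-\langle J(t),X(t)\rangle<0,\qquad\mathcal D(t,\tau)\ge0.\tag{14}$$

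Now set

$$F(x)=\max\Big\{0,\ \sup_{t\ge t_0}\big[\phi(t)+\langle J(t),x-X(t)\rangle\big]\Big\}.$$

This function is convex and Lipschitz. By (14), it satisfies $F(0)=0=\min F$, $F(X(t))=\phi(t)$ and $J(t)\in\partial F(X(t))$. Taking $t=\log(n+1)$ gives

$$z_n-x_{n+1}\in\partial F(x_{n+1})\qquad(n\ge N).$$

Thus (10) holds, and Lemma 3 completes the proof. ∎

## 5. Applications with Classification Problems

An extreme learning machine [23] is trained by choosing the output weights $K$ for a fixed hidden-layer matrix $\mathbf H\ne0$ and a target matrix $\mathbf T$. The model used in [1] is (1)–(2) with

$$f(K)=\|\mathbf HK-\mathbf T\|_2^2,\qquad g(K)=\lambda\|K\|_1,\qquad\omega(K)=\tfrac12\|K\|_2^2,$$

where $\lambda>0$. Take $\rho=1/(2\|\mathbf H\|^2)$, $\beta=\gamma=1$, $\theta_n=(n-1)/(n+3)$ and $\alpha_n=c/n^2$ with any $c>0$. By Theorem 2(1), Algorithm 2 converges to the lasso solution of least norm, and the training objective error is $o(1/n^2)$. The same holds for any smooth, strongly convex selection function.

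Theorem 2(2) also covers selection rules that are not minimization problems. An example is an equilibrium between several weight blocks, described by a strongly monotone Lipschitz operator, provided that $c$ satisfies the stated bound. We report no numerical experiments, and the theorem does not cover the parameter values used in the experiments of [1].

## 6. Conclusions

We removed the inertial safeguard from the viscosity algorithm for steps that satisfy the proximal inequality. With $n(1-\theta_n)\to a>3$ and $n^2\alpha_n\to c>0$, the condition $c\,\ell(k)<B(a)$ gives strong convergence and the inner rate $o(1/n^2)$ for every $k$-contraction. The threshold is exact for $a\ge5$, apart from the case of equality. For $3<a<5$, its constant is the best one independent of $k$. With the original FISTA parameter and weights $c/n^2$, strong convergence can fail for all $c>0$ and $k\in(0,1)$.

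We have not determined the exact threshold for a fixed $k$ when $3<a<5$. We also leave open whether the failure at $a=3$ with small $c$ can occur in finite dimensions.
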